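\documentclass[11pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\es}{\varnothing}
\newcommand{\eqdef}{\triangleq}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}\,}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\co}{\mathrm{c}}

\begin{document}

\title{The Error in Shearer's Lemma for Approximately Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shearer's lemma and the generalized Han's inequality are consequences of submodularity. This paper studies how far they extend to set functions that satisfy each submodular inequality only up to an additive $\eps$. The generalized Han's inequality loses at most $\eps$ per set. In contrast, the worst-case error per set in Shearer's lemma on $n$ elements is $(1+o(1))\,\eps \log_2 \log_2 n$ as $n \to \infty$. For $M$ sets that cover every element of an arbitrary finite ground set $d \leq M/2$ times, the worst-case total error is $(1+o(1))\,\eps\,(M-d) \log_2 d$ as $d \to \infty$. Both results follow from bounds in terms of all three parameters, whose leading terms are in general within a factor of two. The lower bounds are given by explicit functions. The upper bound for balanced covers replaces the usual uncrossing process by an argument in which one application of submodularity does the work of two.
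\end{abstract}

\section{Introduction}
\label{section: introduction}

Han's inequality \cite{Han78} and Shearer's lemma \cite{ChungGFS86} are standard tools in information theory and combinatorics. Both extend from the entropy to general submodular functions \cite{MadimanT10}, and Sason \cite{Sason22} treats them side by side in that setting. The generalized Han's inequality is obtained there from a monotonicity theorem for averages over all subsets of a given size \cite[Theorem~1]{Sason22}. Shearer's lemma \cite[Proposition~4]{Sason22} states that
\begin{equation} \label{eq: Shearer}
\sum_{j=1}^M f(\set{S}_j) \geq d \, f(\Omega)
\end{equation}
if $f$ is nonnegative and submodular, and each of the $n$ elements of $\Omega$ lies in at least $d$ of the sets $\set{S}_j$. It is proved by \emph{uncrossing}: two sets are repeatedly replaced by their union and intersection until a chain is reached (\cite[Lemma~B.1]{Sason22}; see also \cite{BalisterB12}). Later work has characterized the cases of equality \cite{JakharKCP25}, and has extended Sason's inequalities to fractional partitions \cite{JakharKCP26}.

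We ask how far the hypothesis of these results can be relaxed. Suppose that each submodular inequality holds only up to an additive $\eps$, a notion studied by Chierichetti, Dasgupta and Kumar \cite{ChierichettiDK20}. How large can the error in \eqref{eq: Shearer} be? The question also concerns proofs of the exact lemma, since a function with a large error shows that every derivation of \eqref{eq: Shearer} must use submodularity many times, counted with multiplicity.

Three upper bounds can be read from earlier work (all logarithms are to base~2).
\begin{itemize}
\item The proof by the chain rule loses $\eps d n$ in total.
\item The function is within $\eps n^2/16$ of a submodular one \cite{ChierichettiDK20}, which gives an error of $\eps n^2/8$ per set. This distance can be of order at least $\eps \sqrt{n}$ \cite{ChierichettiDK20}, so a worst-case bound on it cannot give less than a power of $n$.
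\item Uncrossing loses $\eps$ per step. The recursion in \cite[Lemma~B.1]{Sason22} has at most $2^{M-1}-1$ steps. A step acts as a comparator on the membership vector of each element, so a sorting network reduces this to $O(M \log M)$ \cite{AKS83}. For $d = M/2$, the selection networks of Pippenger \cite{Pippenger91} give $(2+o(1)) M \log M$ steps, and those of Jimbo and Maruoka \cite{JimboM96} lower the coefficient to any number above $3/\log 3 \approx 1.893$.
\end{itemize}
If the reverse inequalities also hold up to $\eps$, then the error per set is $O(\eps)$ by the theorem of Kalton and Roberts \cite{KaltonR83}.

This paper shows that, under the one-sided hypothesis, the worst-case error per set is asymptotic to $\eps \log \log n$. If $n$ is unrestricted and $d \leq M/2$ tends to infinity, then the worst-case total error is asymptotic to $\eps (M-d) \log d$. In particular, the correct coefficient for $d = M/2$ is $\tfrac12$. The generalized Han's inequality loses at most $\eps$ per set, so approximate submodularity separates the two results in \cite{Sason22}. When $n$, $M$ and $d$ are all prescribed, there is a range in which our bounds leave a factor of at most two (Remark~\ref{remark: gap}).

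The lower bounds adapt Alekseev's weight argument for selection networks \cite{Alekseev69} to set functions on a small ground set. The main new ingredient is Lemma~\ref{lemma: two-sided}, which is used to show that these examples are asymptotically extremal even for $d = M/2$, when $n$ is unrestricted.

Section~\ref{section: preliminaries} defines the error precisely. Section~\ref{section: results} states the results and relates them to the literature, and Section~\ref{section: proofs} contains the main proofs. The appendix adapts an argument of Razborov \cite{Razborov92}.

\section{Preliminaries and Notation}
\label{section: preliminaries}

The following conventions are used throughout.
\begin{itemize}
\item $\Omega$ is a finite nonempty set, and $\set{X}^{\co} \eqdef \Omega \setminus \set{X}$.
\item $[M] \eqdef \{1, \ldots, M\}$, and $\log^+ x \eqdef \max\{0, \log x\}$.
\item All constants implied by $O(\cdot)$ are absolute.
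\item A set function is \emph{modular} if it has the form $\set{X} \mapsto c + \sum_{\omega \in \set{X}} c_\omega$.
\item For $f \colon 2^\Omega \to \Reals$, we write $\bar{f}(\set{X}) \eqdef f(\set{X}^{\co})$.
\end{itemize}

\begin{definition}[Approximate submodularity]
Let $\eps > 0$. A function $f \colon 2^\Omega \to \Reals$ is \emph{$\eps$-submodular} if
\begin{equation} \label{eq: approx}
f(\set{X} \cup \set{Y}) + f(\set{X} \cap \set{Y}) \leq f(\set{X}) + f(\set{Y}) + \eps, \qquad \forall \, \set{X}, \set{Y} \subseteq \Omega.
\end{equation}
\end{definition}

By scaling, it suffices to study $\eps = 1$. If $f$ is 1-submodular, then so is $\bar{f}$. If $f$ is also nonnegative, then
\begin{equation} \label{eq: subadditive}
\max\bigl\{ f(\set{X} \cup \set{Y}), \, f(\set{X} \cap \set{Y}) \bigr\} \leq f(\set{X}) + f(\set{Y}) + 1.
\end{equation}

\begin{definition}[Uniform cover and deficit]
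Subsets $\set{S}_1, \ldots, \set{S}_M$ of $\Omega$, not necessarily distinct, form a \emph{uniform $d$-cover} if every element lies in exactly $d$ of them. The \emph{deficit} of $f$ on such a cover is
\begin{equation}
D(f) \eqdef d \, f(\Omega) + (M-d) \, f(\es) - \sum_{j=1}^M f(\set{S}_j).
\end{equation}
Let $\Delta(n,M,d)$ be the supremum of $D(f)$ over all ground sets with at most $n$ elements, all uniform $d$-covers by $M$ sets, and all 1-submodular functions.
\end{definition}

Adding a modular function to $f$ affects neither \eqref{eq: approx} nor $D(f)$. Passing to $\bar{f}$ and to the complements of the sets gives $\Delta(n,M,d) = \Delta(n,M,M-d)$. Since $\Delta(n,M,0)=0$, we may restrict attention to $1 \leq d \leq M/2$.

The quantity $\Delta$ is exactly the error in the form \eqref{eq: Shearer} of Shearer's lemma.

\begin{proposition} \label{proposition: Shearer}
Let $|\Omega| \leq n$, and let every element lie in at least $d$ of the sets $\set{S}_1, \ldots, \set{S}_M$. If $f$ is nonnegative and $\eps$-submodular, then
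\begin{equation} \label{eq: robust Shearer}
\sum_{j=1}^M f(\set{S}_j) \geq d \, f(\Omega) - \eps \, \Delta(n,M,d).
\end{equation}
The coefficient of $\eps$ cannot be reduced, even for monotonically increasing functions with $f(\es) = 0$.
\end{proposition}

\begin{IEEEproof}
Let $\tilde{f}(\set{X}) \eqdef \min_{\set{Y} \supseteq \set{X}} f(\set{Y})$. Applying \eqref{eq: approx} to two minimizers shows that $\tilde{f}$ is $\eps$-submodular. Choose a uniform $d$-cover with $\set{S}'_j \subseteq \set{S}_j$. Then \eqref{eq: robust Shearer} follows from $f(\set{S}_j) \geq \tilde{f}(\set{S}'_j)$, $\tilde{f}(\Omega) = f(\Omega)$ and $\tilde{f}(\es) \geq 0$. For the last claim, add to any $f$ the modular function $c \, |\set{X}| - f(\es)$ with a large $c$. The result is increasing, vanishes at $\es$, and has the same deficit.
\end{IEEEproof}

\section{Inequalities via Approximate Submodularity}
\label{section: results}

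\subsection{Bounds on the Error in Shearer's Lemma}

\begin{theorem} \label{theorem: main}
Let $n \geq 2$ and $1 \leq d \leq M/2$, and let
\begin{equation} \label{eq: t}
\lambda \eqdef \frac{d}{M}, \qquad t \eqdef \max\biggl\{1, \, \min\Bigl\{ d, \, \frac{\log n}{\log(1/\lambda)} \Bigr\} \biggr\}.
\end{equation}
\begin{enumerate}[a)]
\item The error per set satisfies
\begin{equation} \label{eq: lower}
\frac{\Delta(n,M,d)}{M} \geq (1-\lambda) \log t - 3.
\end{equation}
\item There is an absolute constant $C > 0$ such that
\begin{equation} \label{eq: upper}
\frac{\Delta(n,M,d)}{M} \leq (1-\lambda) \log t + \lambda \min\{ \log t, \, \log \log M \} + C.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Sections~\ref{subsection: lower}--\ref{subsection: upper}.
\end{IEEEproof}

The bounds match asymptotically if only the ground set is restricted.

\begin{corollary} \label{corollary: n}
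Let $\gamma_n \eqdef \sup_{M,d} \Delta(n,M,d)/M$.
\begin{enumerate}[a)]
\item For $n \geq 2^{16}$,
\begin{equation}
\log \log n - \log \log \log \log n - 5 \; \leq \; \gamma_n \; \leq \; \log \log n + C.
\end{equation}
\item If $|\Omega| \leq n$ and $f$ is $\eps$-submodular with $f(\es)=0$, then there are real numbers $\{c_\omega\}$ such that
\begin{equation} \label{eq: minorant}
\sum_{\omega \in \Omega} c_\omega = f(\Omega), \qquad \sum_{\omega \in \set{X}} c_\omega \leq f(\set{X}) + \eps \gamma_n, \quad \forall \, \set{X} \subseteq \Omega.
\end{equation}
No number smaller than $\gamma_n$ has this property.
\end{enumerate}
\end{corollary}

Item~b) is a one-sided counterpart of the Kalton--Roberts theorem, with $\log \log n$ in place of an absolute constant. The bounds in Theorem~\ref{theorem: main} also match asymptotically if only the cover is restricted.

\begin{corollary} \label{corollary: M}
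Let $\Delta(M,d) \eqdef \sup_n \Delta(n,M,d)$. For $1 \leq d \leq M/2$,
\begin{equation} \label{eq: M,d}
(M-d) \log(d+1) \; \leq \; \Delta(M,d) \; \leq \; (M-d) \log d + d \log \log (2d) + (C+1) M.
\end{equation}
Hence $\Delta(M,d) = (1+o(1)) (M-d) \log d$ as $d \to \infty$, uniformly in $M \geq 2d$.
\end{corollary}

Both corollaries are proved in Section~\ref{subsection: corollaries}.

\begin{remark} \label{remark: gap}
The bounds \eqref{eq: lower} and \eqref{eq: upper} differ by at most a constant if $\lambda \log t \leq 1$. As $t \to \infty$, their ratio tends to~1 if $\lambda \to 0$ or $\log \log M = o(\log t)$. In the remaining range the ratio is at most $1/(1-\lambda) + o(1) \leq 2 + o(1)$, and we do not determine the leading coefficient.
\end{remark}

\subsection{Connections to Han's Inequality and to Other Results in the Literature}

For averages over all subsets of a given size, the error does not grow with $n$. The following is an approximate version of \cite[Theorem~1a]{Sason22}.

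\begin{proposition} \label{proposition: Han}
Let $|\Omega| = n$, let $f$ be $\eps$-submodular with $f(\es) = 0$, and let $g \colon \Reals \to \Reals$ be increasing and convex. For $1 \leq j \leq k \leq n$,
\begin{equation} \label{eq: Han}
\frac{1}{\binom{n}{k}} \sum_{|\set{T}| = k} g\biggl( \frac{f(\set{T})}{k} \biggr)
\leq \frac{1}{\binom{n}{j}} \sum_{|\set{S}| = j} g\biggl( \frac{f(\set{S}) + \eps}{j} \biggr).
\end{equation}
\end{proposition}

\begin{IEEEproof}
For $0 \leq i \leq n$, let $u_i$ be $\frac{i}{n} f(\Omega)$ minus the average of $f$ over the $i$-element sets, so that $u_0 = u_n = 0$. Choose $i$ with $u_i$ maximal, and let $c \eqdef \max\{0, 2i-n\}$. Averaging \eqref{eq: approx} over the pairs of $i$-element sets with $c$ common elements gives $2u_i \leq u_c + u_{2i-c} + \eps$. Either $c = 0$ or $2i-c = n$, so $u_i \leq \eps$.

Apply this to the restriction of $f$ to a $k$-element set $\set{T}$. It shows that $f(\set{T})/k$ is at most the average of $(f(\set{S}) + \eps)/j$ over the $j$-element sets $\set{S} \subseteq \set{T}$. As in \cite{Sason22}, Jensen's inequality and averaging over $\set{T}$ complete the proof.
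\end{IEEEproof}

With $k=n$ and $g(x)=x$, \eqref{eq: Han} is the generalized Han's inequality with an error of $\eps$ per set.

\begin{remark}
Uncrossing a uniform $d$-cover ends with $d$ copies of $\Omega$ and $M-d$ empty sets. It therefore takes at least $D(f)$ steps, for every 1-submodular $f$. By Corollary~\ref{corollary: n}, some uniform covers of $n$ elements need $(1-o(1)) \log \log n$ steps per set, however the process in \cite[Lemma~B.1]{Sason22} is organized.
\end{remark}

\begin{remark}
Let $\Omega$ consist of the binary vectors of length $M$ and weight $d$, and let $\set{S}_j$ consist of those whose $j$-th entry is~1. An uncrossing process is then a comparator network that selects the $d$ largest of $M$ inputs, and the left inequality in \eqref{eq: M,d} is essentially Alekseev's bound (\cite{Alekseev69}; see \cite[Section~5.3.4]{Knuth98}). The right inequality shows the limit of his method. Give each wire a weight that depends only on its values on $\Omega$, so that any comparator raises the total weight by at most~1. No such weights yield a lower bound with a larger leading term than Alekseev's. We do not claim that networks of this size exist, since our proof is not an uncrossing process.
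\end{remark}

\begin{remark}
The closest precedent that we know for the iterated logarithm is due to Leighton, Ma and Suel \cite{LeightonMS97}. They show that size $\Theta(M \log \log M)$ is optimal for networks that split a random input at its median, with a success probability between a constant and $1 - 1/\mathrm{poly}(M)$. Our normalization by an optimal modular function, and the use of intersections of independent random sets, follow work on approximate modularity \cite{KaltonR83,FeigeFT16}. Lemma~\ref{lemma: bounded} is an approximate version of Razborov's theorem on submodular complexity measures \cite{Razborov92}, and the way complements are obtained in Section~\ref{subsection: upper} is due to Berkowitz \cite{Berkowitz82}.
\end{remark}

\section{Proofs}
\label{section: proofs}

\subsection{Proof of Theorem~\ref{theorem: main}a}
\label{subsection: lower}

Consider a uniform $d$-cover in which every $w$ of the sets have a common element. For $\set{X} \subseteq \Omega$, let $\kappa(\set{X})$ be the least $k \geq 1$ such that the intersection of some $k$ of the sets is contained in $\set{X}$. This is well defined, since $d < M$ makes the intersection of all $M$ sets empty. Clearly,
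\begin{equation}
\kappa(\set{X} \cup \set{Y}) \leq \min\{\kappa(\set{X}), \kappa(\set{Y})\}, \qquad
\kappa(\set{X} \cap \set{Y}) \leq \kappa(\set{X}) + \kappa(\set{Y}) \leq 2 \max\{\kappa(\set{X}), \kappa(\set{Y})\}.
\end{equation}
Multiplying these inequalities shows that $\log \kappa$ is 1-submodular. Since $\kappa(\Omega) = \kappa(\set{S}_j) = 1$ and $\kappa(\es) \geq w+1$,
\begin{equation} \label{eq: Alekseev}
D(\log \kappa) \geq (M-d) \log (w+1).
\end{equation}

It remains to find such a cover on at most $n$ elements. If $t < 5$, then \eqref{eq: lower} follows from $\Delta \geq 0$. Otherwise, let $w \eqdef \lfloor t/5 \rfloor$, so that $1 \leq w \leq d$, and let $q \eqdef \lfloor d/w \rfloor \geq d/(2w)$. Partition $[M]$ into $b \eqdef \lceil M/q \rceil$ blocks of size at most $q$. Then $w \leq b \leq 3w/\lambda$.

Let $\Omega$ be the set of all choices of $w$ blocks. For each $\omega \in \Omega$, fix a $d$-element set $\set{J}_\omega \subseteq [M]$ that contains the chosen blocks, and let $\set{S}_j \eqdef \{\omega : j \in \set{J}_\omega\}$. This is a uniform $d$-cover. Any $w$ indices lie in at most $w$ blocks, so any $w$ of the sets have a common element. Finally, $\lambda \leq \frac12$ gives
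\begin{equation}
|\Omega| = \binom{b}{w} \leq \Bigl( \frac{3 \mathrm{e}}{\lambda} \Bigr)^w \leq \lambda^{-5w} \leq \lambda^{-t} \leq n.
\end{equation}
Since $w+1 > t/5$ and $\log 5 < 3$, \eqref{eq: Alekseev} implies \eqref{eq: lower}.

\subsection{Three Lemmas}
\label{subsection: lemmas}

In this subsection, $f$ is nonnegative and 1-submodular, and $N \geq \max\{2, |\Omega|\}$. For a real $x$, a random subset of $\Omega$ is called \emph{$x$-sparse} if it contains each element with probability at most $2^{-x}$. Let
\begin{equation}
\phi(x) \eqdef \min \bigl\{ \Ex f(L) : L \text{ is $x$-sparse} \bigr\}.
\end{equation}
The minimum is attained by compactness, and $\phi$ is nonnegative and nondecreasing. Let $\bar{\phi}$ be defined in the same way from $\bar{f}$.

The first lemma shows that doubling $x$ costs essentially one application of \eqref{eq: approx}.

\begin{lemma} \label{lemma: one-sided}
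For $x \geq 4$ and $y > 0$,
\begin{align}
\phi(y) &\leq \log^+ \frac{y}{x} + 3 \phi(x) + 5, \label{eq: one-sided 1} \\
f(\es) &\leq \log^+ \frac{\log N}{x} + 6 \phi(x) + 13. \label{eq: one-sided 2}
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $s \geq 1$ be an integer, and $m \eqdef 2^s + 1$. Take independent copies $L_1, \ldots, L_m$ of a random set that attains $\phi(z)$, and let $U_i \eqdef L_1 \cup \ldots \cup L_i$. Apply \eqref{eq: approx} to $U_{i-1}$ and $L_i$, sum over $i$, and use $f(U_m) \geq 0$. This gives
\begin{equation}
\sum_{i=2}^m f(U_{i-1} \cap L_i) \leq \sum_{i=1}^m f(L_i) + m - 1.
\end{equation}
Each of the $2^s$ sets on the left is $(2z-s)$-sparse. Taking expectations,
\begin{equation} \label{eq: recursion}
\phi(2z - s) \leq (1 + 2^{-s}) \, \phi(z) + 1.
\end{equation}
Let $x_0 \eqdef x$ and $x_i \eqdef 2x_{i-1} - i$. Then $x_i \geq 2^i (x-2) \geq 2^{i-1} x$. By \eqref{eq: recursion}, the numbers $a_i \eqdef \phi(x_i) - i$ satisfy
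$a_i \leq (1+2^{-i}) \, a_{i-1} + (i-1) 2^{-i}$.
Since $\prod_{i \geq 1} (1+2^{-i}) < 3$ and $\sum_{i \geq 1} (i-1) 2^{-i} = 1$, it follows that $a_i \leq 3\phi(x) + 3$. The choice $i = \lceil \log^+ (y/x) \rceil + 1$ proves \eqref{eq: one-sided 1}.

A $(2 \log N)$-sparse set is empty with probability at least $1 - 1/N$. Hence
\begin{equation}
f(\es) \leq \Bigl(1 + \frac{2}{N}\Bigr) \phi(2 \log N) \leq \Bigl(1 + \frac{2}{N}\Bigr) \Bigl( \log^+ \frac{\log N}{x} + 3\phi(x) + 6 \Bigr).
\end{equation}
This implies \eqref{eq: one-sided 2}, because $\frac{2}{N} \leq 1$ and $\frac{2}{N} \log^+ \frac{\log N}{x} \leq 1$.
\end{IEEEproof}

Applying \eqref{eq: one-sided 2} to both $f$ and $\bar{f}$ bounds $f(\es) + f(\Omega)$ with two terms of order $\log \log N$. The next lemma has only one such term, at the price of requiring $x$ to be large in terms of the range of $f$. The idea is to place a nearly empty set and a nearly full set on complementary parts of $\Omega$. When two such combinations are uncrossed, the intersection improves the first part and the union improves the second.

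\begin{lemma} \label{lemma: two-sided}
Suppose that $0 \leq f \leq B$, where $B \geq 2$, and let $x \geq 8 \log B$. Then
\begin{equation} \label{eq: two-sided}
f(\es) + f(\Omega) \leq \log^+ \frac{\log N}{x} + 2\phi(x) - \phi(x-1) + \bar{\phi}(x) + 19.
\end{equation}
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: A function of two sets.}
Let $A$, $L_0$ and $H_0$ be independent random sets such that $A$ and $L_0$ attain $\phi(x)$, and $H_0^{\co}$ attains $\bar{\phi}(x)$. The set $A \cup L_0$ is $(x-1)$-sparse, and $A \cap H_0$ is $x$-sparse. By \eqref{eq: approx} and the definition of $\phi$,
\begin{equation} \label{eq: prices}
\Ex f(A \cap L_0) \leq 2\phi(x) - \phi(x-1) + 1, \qquad \Ex f(A \cup H_0) \leq \bar{\phi}(x) + 1.
\end{equation}
Define
\begin{equation}
\alpha \eqdef f(\es) - \Ex f(A \cap L_0) - 1, \qquad
\beta \eqdef f(\Omega) - \Ex f(A \cup H_0) - 1,
\end{equation}
and $k \eqdef \bigl\lceil \log^+ \frac{\log N}{x} \bigr\rceil + 2$. In view of \eqref{eq: prices}, it suffices to prove that
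\begin{equation} \label{eq: goal}
\alpha + \beta \leq k + 12.
\end{equation}
For fixed sets $\set{L}, \set{H} \subseteq \Omega$, let
\begin{equation}
Z(\set{L}, \set{H}) \eqdef (\set{L} \cap A) \cup (\set{H} \setminus A), \qquad
F(\set{L}, \set{H}) \eqdef \Ex f\bigl( Z(\set{L}, \set{H}) \bigr) \in [0,B].
\end{equation}
The sets $A \cap \set{L}$ and $Z(\es, \set{H})$ are disjoint, and their union is $Z(\set{L}, \set{H})$. The sets $A \cup \set{H}$ and $Z(\set{L}, \Omega)$ have union $\Omega$ and intersection $Z(\set{L}, \set{H})$. Apply \eqref{eq: approx} to the first pair with $\set{L} = L_0$, and to the second pair with $\set{H} = H_0$. For all fixed $\set{H}$ and $\set{L}$, respectively, this gives
\begin{equation} \label{eq: loading}
\Ex F(L_0, \set{H}) \leq F(\es, \set{H}) - \alpha, \qquad
\Ex F(\set{L}, H_0) \leq F(\set{L}, \Omega) - \beta.
\end{equation}

For distributions $\mu$ and $\nu$ on $2^\Omega$, let $F(\mu, \nu)$ be the mean of $F(L,H)$, where $L \sim \mu$ and $H \sim \nu$ are independent. Let $\mu^{\cap}$ and $\mu^{\cup}$ be the distributions of the intersection and the union of two independent samples from $\mu$. The map $Z$ preserves componentwise unions and intersections, so \eqref{eq: approx} yields
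\begin{equation} \label{eq: toss}
\tfrac12 F(\mu^{\cap}, \nu^{\cap}) + \tfrac12 F(\mu^{\cup}, \nu^{\cup}) \leq F(\mu, \nu) + \tfrac12.
\end{equation}
Let $\mu_0$ and $\nu_0$ be the distributions of $L_0$ and $H_0$. By \eqref{eq: loading} and $0 \leq F \leq B$,
\begin{subequations} \label{eq: reset}
\begin{align}
F(\mu_0, \nu) &\leq F(\mu, \nu) - \alpha + B \, \mu\{L \neq \es\}, \\
F(\mu, \nu_0) &\leq F(\mu, \nu) - \beta + B \, \nu\{H \neq \Omega\}.
\end{align}
\end{subequations}

\emph{Step 2: A random process on pairs of distributions.}
Start from $(\mu_0, \nu_0)$, and toss a fair coin indefinitely. On a head, replace $(\mu, \nu)$ by $(\mu^{\cap}, \nu^{\cap})$. On a tail, replace it by $(\mu^{\cup}, \nu^{\cup})$. In addition, reset $\mu$ to $\mu_0$ after every $k$-th head, and reset $\nu$ to $\nu_0$ after every $k$-th tail. The last term in the corresponding line of \eqref{eq: reset} is called the \emph{penalty} of the reset.

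We claim that, for every $j$, the $j$-th reset of $\mu$ has an expected penalty of at most~3. Exactly $k$ heads have occurred since the previous reset of $\mu$, or since the start. Let $\tau_0, \ldots, \tau_{k-1}$ be the numbers of tails that immediately precede these heads. They are independent, with $\Pr[\tau_i = s] = 2^{-s-1}$ for $s \geq 0$. For every real $y$, a head turns a $y$-sparse distribution into a $2y$-sparse one, and a tail turns it into a $(y-1)$-sparse one. Just before the reset, $\mu$ is therefore $2^k (x - Y)$-sparse, where
\begin{equation}
Y \eqdef \sum_{i=0}^{k-1} 2^{-i} \tau_i.
\end{equation}
The variable $Y/4$ is a convex combination of $0$ and the variables $\tau_i/2$, so
\begin{equation}
\Ex 2^{Y/4} \leq \Ex 2^{\tau_0/2} = \frac{1}{2 - \sqrt{2}} < 2.
\end{equation}
By Markov's inequality, $\Pr[Y > x/2] \leq 2 \cdot 2^{-x/8} \leq 2/B$. The penalty never exceeds $B$, so this event contributes at most~2 to its mean. If $Y \leq x/2$, then
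\begin{equation}
2^k (x - Y) \geq 2^{k-1} x \geq 2 \max\{x, \log N\} \geq \log (NB),
\end{equation}
and the union bound shows that the penalty is at most~1. This proves the claim. The same bound holds for the resets of $\nu$, by taking complements and exchanging heads with tails.

\emph{Step 3: Averaging over a long run.}
Consider the first $T$ tosses. By \eqref{eq: toss}, they increase $F(\mu,\nu)$ by at most $T/2$ in expectation, apart from the resets. For each of the two types, the number of resets is at most $T/k$, and its mean is within~1 of $T/(2k)$. Penalties are nonnegative, so their total is at most that of the first $\lfloor T/k \rfloor$ resets of each type, whose mean is at most $6T/k$. Since $F$ always lies in $[0,B]$,
\begin{equation}
0 \leq B + \frac{T}{2} + \frac{6T}{k} - \frac{(\alpha + \beta) \, T}{2k} + |\alpha| + |\beta|.
\end{equation}
Dividing by $T$ and letting $T \to \infty$ gives \eqref{eq: goal}.
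\end{IEEEproof}

The last lemma supplies the bound $B$. Sets are said to \emph{separate} $\Omega$ if no two distinct elements belong to exactly the same ones among them.

\begin{lemma} \label{lemma: bounded}
If $\set{S}_1, \ldots, \set{S}_M$ separate $\Omega$, and $f(\set{S}_j) + f(\set{S}_j^{\co}) \leq b$ for all $j \in [M]$, then
\begin{equation}
f(\set{X}) \leq 2 (M+1)(b+4) + 3, \qquad \forall \, \set{X} \subseteq \Omega.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{theorem: main}b}
\label{subsection: upper}

Fix a uniform $d$-cover of a set with at most $n$ elements, and a 1-submodular function $f$. We may assume that $D(f) \geq 0$.

\emph{Step 1: Normalization.}
Identify elements that belong to the same sets $\set{S}_j$, and restrict $f$ to unions of the resulting classes. The deficit is unchanged, the cover now separates $\Omega$, and
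$|\Omega| \leq N \eqdef \min\bigl\{n, \binom{M}{d}\bigr\}$.
Since $\binom{M}{d} \leq (\mathrm{e}/\lambda)^d \leq \lambda^{-3d}$, \eqref{eq: t} gives
\begin{equation} \label{eq: N}
\log N \leq 3t \log \frac{1}{\lambda}, \qquad \text{and hence} \qquad \log \log N \leq \log t + O(1/\lambda).
\end{equation}
Let $R$ minimize $\Ex f(R)$ among the random sets that contain each element with probability exactly $\lambda$. By linear programming duality, there is a modular function $\ell \leq f$ with $\Ex \ell(R) = \Ex f(R)$. After replacing $f$ by $f - \ell$, we have
\begin{equation} \label{eq: normalized}
f \geq 0, \qquad \Ex f(R) = 0, \qquad \frac{D(f)}{M} \leq \lambda f(\Omega) + (1-\lambda) f(\es).
\end{equation}

\emph{Step 2: Bounding $f(\es)$ and $f(\Omega)$ separately.}
By \eqref{eq: subadditive}, the intersection of four independent copies of $R$ shows that $\phi\bigl(4 \log \frac{1}{\lambda}\bigr) \leq 3$. The union of $\lceil 4/\lambda \rceil$ independent copies misses each element with probability at most $\mathrm{e}^{-4}$, and it shows in the same way that $\bar{\phi}(4) \leq 4/\lambda$. Apply Lemma~\ref{lemma: one-sided} to $f$ with $x = 4 \log \frac{1}{\lambda}$, and to $\bar{f}$ with $x = 4$. Together with \eqref{eq: N}, this gives, for all $y \geq 1$,
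\begin{align}
\phi(y) &\leq \log y + O(1), & \bar{\phi}(y) &\leq \log y + O(1/\lambda), \label{eq: phi} \\
f(\es) &\leq \log t + O(1), & f(\Omega) &\leq \log t + O(1/\lambda). \label{eq: ends}
\end{align}
By \eqref{eq: normalized}, $D(f)/M \leq \log t + O(1)$. This proves \eqref{eq: upper} if $\log t \leq \log \log M$. Assume from now on that $\log \log M < \log t$.

\emph{Step 3: The function $f$ is polynomially bounded.}
From $D(f) \geq 0$, \eqref{eq: ends} and $t \leq M$,
\begin{equation}
\sum_{j=1}^M f(\set{S}_j) \leq d \, f(\Omega) + (M-d) \, f(\es) = O(M^2).
\end{equation}
Fix $j$, and apply the comparators of insertion sort to the other $M-1$ sets, where a comparator replaces two sets by their intersection and union. Fewer than $M^2$ steps sort the membership vector of every element. One of the resulting sets therefore consists of the elements that lie in at least $d$ of these $M-1$ sets, and this set is $\set{S}_j^{\co}$. Each step raises the sum of the values of $f$ by at most~1, and $f \geq 0$. Hence
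\begin{equation}
f(\set{S}_j) + f(\set{S}_j^{\co}) \leq \sum_{i=1}^M f(\set{S}_i) + M^2 = O(M^2).
\end{equation}
By Lemma~\ref{lemma: bounded}, $f \leq B$ for some $B \geq 2$ with $B = O(M^3)$.

\emph{Step 4: Bounding $f(\es) + f(\Omega)$.}
Let $x_0 \eqdef \lceil 8 \log B \rceil = O(\log M)$. By \eqref{eq: phi}, the $x_0$ increments $\phi(x) - \phi(x-1)$, over the integers $x_0 < x \leq 2x_0$, sum to at most $\log(2x_0) + O(1)$. One of them is thus $O(1)$. For this $x$, Lemma~\ref{lemma: two-sided} and \eqref{eq: phi} give
\begin{subequations}
\begin{align}
f(\es) + f(\Omega) &\leq \log^+ \frac{\log N}{x} + 2 \log x + O(1/\lambda) \\
&= \max\{\log \log N, \, \log x\} + \log x + O(1/\lambda) \\
&\leq \log t + \log \log M + O(1/\lambda), \label{eq: sum}
\end{align}
\end{subequations}
where \eqref{eq: sum} uses \eqref{eq: N}, $\log x \leq \log \log M + O(1)$, and $\log \log M < \log t$. Finally, by \eqref{eq: normalized}, \eqref{eq: ends}, \eqref{eq: sum} and $\lambda \leq \frac12$,
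\begin{subequations}
\begin{align}
\frac{D(f)}{M} &\leq \lambda \bigl( f(\es) + f(\Omega) \bigr) + (1 - 2\lambda) \, f(\es) \\
&\leq (1-\lambda) \log t + \lambda \log \log M + O(1).
\end{align}
\end{subequations}
This completes the proof of Theorem~\ref{theorem: main}.

\subsection{Proofs of Corollaries~\ref{corollary: n} and~\ref{corollary: M}}
\label{subsection: corollaries}

The upper bound in Corollary~\ref{corollary: n}a follows from \eqref{eq: upper}, since $t \leq \log n$. For the lower bound, let $q \eqdef \lceil \log \log n \rceil$, $d \eqdef \lceil \log n \rceil$ and $M \eqdef qd$. Then $t = \log n / \log q$ and $\lambda \log t \leq 1$, so \eqref{eq: lower} gives $\gamma_n \geq \log \log n - \log \log q - 4$. The claim follows from $q \leq (\log \log n)^2$.

For Corollary~\ref{corollary: n}b, take $\eps = 1$ and fix $f$. The least number that can replace $\gamma_n$ in \eqref{eq: minorant} is the value of a linear program. Its dual maximizes $\theta f(\Omega) - \Ex f(R)$ over $\theta \in [0,1]$ and over the random sets $R$ that contain every element with probability $\theta$. The dual feasible region is a rational polytope, so the maximum is attained at a rational point. Clearing denominators turns a rational feasible point into a uniform cover for which $D(f)/M$ equals the objective value, and every uniform cover arises in this way. Taking the supremum over $\Omega$ and $f$ proves the claim.

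For the lower bound in Corollary~\ref{corollary: M}, let $\Omega$ consist of all $d$-element subsets of $[M]$, and let $\set{S}_j \eqdef \{\omega : j \in \omega\}$. Then \eqref{eq: Alekseev} applies with $w = d$. For the upper bound, use $t \leq d$ in \eqref{eq: upper}. Since $\log M \leq \log(2d) \, \log(1/\lambda)$, we have $d \log \log M \leq d \log \log (2d) + M$, which gives \eqref{eq: M,d}.

\appendices

\section{Proof of Lemma~\ref{lemma: bounded}}

We follow Razborov \cite{Razborov92}, keeping track of the additive errors. Let $q_j$ be the mean of $f$ on a uniformly random member of the Boolean algebra generated by $\set{S}_1, \ldots, \set{S}_j$. Such a random set includes each atom of the algebra independently with probability $\frac12$. Applying \eqref{eq: approx} to $\set{S}_1$ and $\set{S}_1^{\co}$ gives $q_0 = \frac12 \bigl(f(\es) + f(\Omega)\bigr) \leq \frac12 (b+1)$.

Let $Q$ and $Q'$ be independent and uniform in the algebra generated by the first $j-1$ sets. Then
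\begin{equation}
(Q \cap \set{S}_j) \cup (Q' \cap \set{S}_j^{\co}) = (Q \cup \set{S}_j^{\co}) \cap (Q' \cup \set{S}_j)
\end{equation}
is uniform in the algebra generated by the first $j$ sets. Apply \eqref{eq: subadditive} to both expressions and add the results. Since $Q$ and $Q'$ have the same distribution,
\begin{subequations}
\begin{align}
2 q_j &\leq \Ex \bigl[ f(Q \cap \set{S}_j) + f(Q \cup \set{S}_j) \bigr] + \Ex \bigl[ f(Q \cap \set{S}_j^{\co}) + f(Q \cup \set{S}_j^{\co}) \bigr] + 2 \\
&\leq 2 q_{j-1} + b + 4,
\end{align}
\end{subequations}
where the last inequality holds by \eqref{eq: approx}. Hence $q_M \leq \frac12 (M+1)(b+4)$.

The sets separate $\Omega$, so together they generate $2^\Omega$. Given $\set{X}$, let $Q$ be uniform on $2^\Omega$, and let $P$ be the symmetric difference of $Q$ and $\set{X}$. Then $\set{X} = (Q \cap P^{\co}) \cup (Q^{\co} \cap P)$, and each of $Q$, $Q^{\co}$, $P$ and $P^{\co}$ is uniform on $2^\Omega$. Three applications of \eqref{eq: subadditive}, followed by taking expectations, give $f(\set{X}) \leq 4 q_M + 3$. This proves the lemma.

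\end{document}
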